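# A Dehn Invariant for Rounding Error in Elementary Functions and Their Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic differentiation is exact over the reals, but it can turn a numerically stable program into an unstable one. We ask when some other exact program would be stable. We consider loop-free programs with comparisons over the usual elementary operations (sine and cosine on bounded intervals), under worst-case relative rounding errors. To each formula we attach an invariant that depends only on the function denoted and commutes with differentiation. In any number of variables, the invariant and the condition number determine, up to constant factors, which first-order error bounds such programs can attain on a dense open set. In one variable, near a point where the arguments of exponentials and the values of logarithms stay bounded, we find the optimal error explicitly and attain it uniformly in the precision. It follows that no exact method of differentiation within this class of programs preserves stability. Adding finitely many unary operations, given on bounded intervals by formulas of the same bounded kind, does not change this.

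## 1 Introduction

Correctness theorems for automatic differentiation usually assume exact real arithmetic. Abadi and Plotkin [1] proved one for a language with conditionals, recursion, and reverse-mode differentiation. They also asked how well their idealization describes programs that run on approximate reals, and proposed looking for theorems on numerical accuracy.

One would like the derivative of an accurate program to be computable accurately. Consider, however,

$$\varphi(x)=\operatorname{expm1}(x)/x\qquad(0<x<1),$$

where $\operatorname{expm1}(x)=e^x-1$ is a library operation. With unit roundoff $u$, this program has error $O(u)$. Differentiating it gives $e^x/x-\operatorname{expm1}(x)/x^2$, whose error is of order $u/x$, although $\varphi'$ is well conditioned and close to $1/2$ for small $x$.

The usual response to cancellation is to find a better formula. Thus $(1-\cos x)/x^2$ becomes $2\sin^2(x/2)/x^2$. Kahan evaluates $\varphi$ without expm1 as $(w-1)/\log w$, where $w=e^x$; see [8, §1.14]. For $\varphi'$, one instead switches to a truncated series, with a length or threshold chosen for the precision at hand. We show that no rewriting can succeed for $\varphi'$, and we determine in general when rewriting can succeed.

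The obstruction is a symmetry. The exponentials and logarithms of a formula can be perturbed together in a way that preserves every identity between the formulas involved. No rewriting can detect or cancel such a perturbation. Its effect is recorded by

$$\tau_f=\sum_\nu \mu_\nu\otimes[y_\nu].$$

Here $\nu$ ranges over the transcendental operations of a formula for $f$. The function $y_\nu$ is the argument of an exponential or the value of a logarithm, and $\mu_\nu$ is an adjoint computed by reverse mode. The tensor product is over $\mathbb Q$, and $[y_\nu]$ is taken modulo constants. This resembles Dehn's invariant $\sum \text{length}\otimes\text{angle}$ of a polyhedron [4]. As in Sydler's converse to Dehn's theorem [18], the invariant is the only obstruction beyond the obvious one, which here is the condition number.

All our results concern exact loop-free programs over the library of Section 2, in the rounding model of Section 3. They are as follows.

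1. The invariant $\tau_f$ depends only on $f$ and commutes with differentiation (Theorem 5.3).
2. Together with the condition number, it characterizes the attainable first-order error bounds, up to constants and off a nowhere dense set (Theorem 6.1).
3. In one variable, if the $y_\nu$ are bounded near $0$, there is a program that is optimal near $0$, up to a constant factor, and its bound holds at all sufficiently high precisions at once (Theorem 6.3).
4. If such an $f$ also extends analytically across $0$, one number gives the optimal error of all its derivatives (Theorem 7.1). For $\varphi^{(k)}$ this error has order $u/x^k$. No finite set of additional unary operations of the same bounded kind makes all the $\varphi^{(k)}$ stable (Theorem 7.2).

### Additional context

Linnainmaa [13] used adjoints to analyze the rounding errors of a given program. Griewank, Kulshreshtha, and Walther [7] proved that computed derivatives are exact for slightly perturbed elementary operations. Such derivatives can still be much less accurate than the function values [10], and floating-point networks can have values and computed gradients that are almost unrelated [15]. Herbie [14] searches for accurate rewritings, and Zielinski and Hsu [19] synthesize backward error bounds. Beltrán, Noferini, and Vannieuwenhoven [3] give sufficient conditions for composing stable algorithms. None of these works characterizes the functions that have a stable exact program.

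The closest work in spirit is that of Demmel, Dumitriu, and Holtz [5]. They give necessary conditions, sometimes also sufficient, for a polynomial to have an algorithm with small relative error. We instead allow the error that the condition number accounts for. In that setting polynomials present no first-order obstruction, and the obstruction we find is transcendental.

Our tools are Ax's theorem [2] and resolution of singularities [9]. Lemma 5.1 is essentially a form of Risch's structure theorem [17]. Jones, Kirby, Le Gal, and Servi [11] used Ax's theorem to show that $\varphi$ cannot be built from the exponential by operations regular at $0$. Our upper bound corrects a result by weighted residuals, an idea familiar from adjoint error correction [16] and related to Langlois's correction of rounding errors [12].

### Outline

Sections 2 and 3 describe programs and their rounded execution, and Section 4 gives the algebraic background. Section 5 constructs the invariant. Section 6 proves the lower and upper bounds, and Section 7 applies them to derivatives. Section 8 discusses what remains open.

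## 2 A simple language

The *operations* are:

- real constants, $+$, $-$, $\times$, $/$, and $k$-th roots of positive numbers;
- the *transcendental* operations $\exp$, $\operatorname{expm1}$, $\log$, $\operatorname{log1p}$, $\sin$, $\cos$, and $\arctan$.

Here $\operatorname{log1p}(a)=\log(1+a)$. Each occurrence of $\sin$ or $\cos$ is restricted to a bounded open interval of the programmer's choice. Every operation is analytic on an open domain.

A *trace* is a straight-line program over these operations. Its steps are called *nodes*. A *program* is a finite tree of operations and three-way comparisons of stored values. Each leaf either returns a stored value or is undefined. A comparison is *partial*, as in [1], if its branch for equality is undefined.

Throughout, $X\subseteq\mathbb R^n$ is a connected open semialgebraic set, and $D_j=\partial/\partial x_j$. A function $f:X\to\mathbb R$ is *elementary* if it is computed by a trace defined on all of $X$. A *program for $f$* is one that, in exact arithmetic, returns $f(x)$ on a dense open subset of $X$.

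**Lemma 2.1.** *For each program for $f$ there are finitely many connected open sets, with dense union in $X$, on each of which the program follows one path and returns $f$.*

*Proof.* The inputs following a given path form a set definable in $\mathbb R_{\mathrm{an},\exp}$, which is o-minimal [6]. Its interior therefore has finitely many components, and its boundary is nowhere dense. On each component the result equals $f$ by continuity. ∎

We call these sets the *pieces* of the program.

Our lower bounds also cover every term of the Abadi–Plotkin language, over these operations and partial comparisons, that is defined on all of $X$. This includes terms with recursion and nested differentiation. The inputs producing a given finite sequence of comparison outcomes form an open set, so by connectedness such a term executes a single trace.

## 3 Operational semantics

A *rounded run* at precision $u$ multiplies a number by a factor $1+\delta$, with $|\delta|\le u$, whenever an input or result is stored, an operand is read, or a value is returned. The factors are otherwise arbitrary. Comparisons are exact, and there is no overflow or underflow. This is a pessimistic form of the standard model [8].

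The *error constant* of a program $P$ for $f$ is

$$S_P(x)=\limsup_{u\to0}\ \frac1u\,\sup\bigl|\text{result of a rounded run on }x\ -\ f(x)\bigr|,$$

where an undefined run has infinite error. If no comparison is tied at $x$, then $S_P(x)$ is the sum of the absolute derivatives of the result with respect to the $\delta$'s.

We also use an optimistic model, in which only the results of transcendental operations are rounded and everything else is exact. We write $S^0_P$ for its error constant.

We write $A\lesssim B$ if $A\le cB$ for a constant $c$ independent of $x$ and $u$, and $A\asymp B$ if also $B\lesssim A$. Set

$$\kappa_f=|f|+\sum_j|x_jD_jf|.$$

Rounding only the stored inputs and the returned value shows that $S_P\ge\kappa_f$ on the pieces. We call $P$ *first-order stable* if $S_P\lesssim\kappa_f$ on a dense open subset of $X$. This is the linearized form of forward stability, so it is necessary for forward stability at all sufficiently high precisions.

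## 4 Mathematical preliminaries

Let $\mathcal A$ be the ring of real analytic functions on $X$, and $\mathcal M$ its field of fractions.

### 4.1 Transcendence

Suppose $\zeta_1,\dots,\zeta_m$ are complex-valued analytic functions on $X$, linearly independent over $\mathbb Q$ modulo constants. Let $r$ be the generic rank of the matrix $(D_j\zeta_l)$. Ax's theorem [2, Theorem 3] states that $\mathbb C(\zeta,e^\zeta)$ has transcendence degree at least $m+r$ over $\mathbb C$.

**Lemma 4.1.** *The field $\mathbb C(x,\zeta,e^\zeta)$ has transcendence degree at least $m+n$ over $\mathbb C$.*

*Proof.* There are $n-r$ independent combinations of the $D_j$, with meromorphic coefficients, that annihilate $\mathbb C(\zeta,e^\zeta)$. Their values on $x_1,\dots,x_n$ are independent. Hence adjoining the $x_j$ raises the transcendence degree by at least $n-r$. ∎

### 4.2 Charts

Let $\mathcal K\subseteq\mathcal M$ be a finitely generated extension of $\mathbb R$ of transcendence degree $d$. Let $G$ be a finite set of nonzero elements of $\mathcal K$. A *chart* for $G$ consists of:

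- generators $s=(s_1,\dots,s_N)$ of $\mathcal K$, and a number $\eta>0$;
- real polynomials $Q_{d+1},\dots,Q_N$ in variables $\xi_1,\dots,\xi_N$, with $Q_b(s)=0$;
- for each $g\in G$, a function $\tilde g(\xi)=\xi_1^{\alpha_1}\cdots\xi_d^{\alpha_d}\,U_g(\xi)$ with $\tilde g(s)=g$, where the $\alpha_l$ are integers depending on $g$, and $U_g$ is a quotient of polynomials.

We require that $\det(\partial Q_b/\partial\xi_{b'})_{b,b'>d}$ and the numerators and denominators of the $U_g$ have no zeros on $[-\eta,\eta]^N$. The chart *contains* $x$ if $s(x)\in(-\eta,\eta)^N$.

**Lemma 4.2.** *There are finitely many charts that together contain a dense open subset of $X$.*

*Proof.* Hironaka's theorem [9] gives a smooth projective variety $V$ over $\mathbb R$, with function field $\mathcal K$, on which the zeros and poles of $G$ form a simple normal crossings divisor. So at each real point $p$ there are local parameters $s_1,\dots,s_d$ such that every $g\in G$ is a Laurent monomial in them times a unit.

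Extend these parameters to coordinates $s_1,\dots,s_N$, vanishing at $p$, on an affine neighborhood of $p$. The Jacobian criterion supplies the $Q_b$, and a small $\eta$ gives a chart. These charts define neighborhoods covering the compact set $V(\mathbb R)$, so finitely many suffice. Finally, the inclusion $\mathcal K\subseteq\mathcal M$ maps a dense open subset of $X$ into $V(\mathbb R)$. ∎

## 5 The invariant

Fix a trace defined on $X$. Each transcendental node $v=\mathrm{op}(a)$ has an *exponent* $y\in\mathcal A$ and a *kind* $\gamma\in\{1,\mathrm i\}$. It can be *shifted* by a real number $t$, as follows.

| operation | exponent $y$ | kind $\gamma$ | shifted operation |
|---|---|---|---|
| $\exp$, $\operatorname{expm1}$ | $a$ | $1$ | $\mathrm{op}(a+t)$ |
| $\sin$, $\cos$ | $a$ | $\mathrm i$ | $\mathrm{op}(a+t)$ |
| $\log$, $\operatorname{log1p}$ | $v$ | $1$ | $\mathrm{op}(a)-t$ |
| $\arctan$ | $v$ | $\mathrm i$ | $\mathrm{op}(a)-t$ |

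Let $\mathcal E$ be the $\mathbb Q$-vector space of complex-valued analytic functions on $X$ modulo constants. Write $[y]$ for the class of $\gamma y$. Let $Y\subseteq\mathcal E$ be the span of the classes of the exponents, and let $m=\dim Y$. Separating real and imaginary parts splits $Y$ by kind.

Let $\mu_\nu\in\mathcal A$ be the derivative at $t=0$ of the result when node $\nu$ alone is shifted. One reverse sweep computes all the $\mu_\nu$. The *invariant* of the trace is

$$\tau=\sum_\nu\mu_\nu\otimes[y_\nu]\ \in\ \mathcal A\otimes_{\mathbb Q}\mathcal E.$$

For a $\mathbb Q$-linear map $q:Y\to\mathbb R$, put $q(\tau)=\sum_\nu q[y_\nu]\,\mu_\nu$. These functions determine $\tau$.

The *field* $\mathcal K$ of the trace is generated over $\mathbb R$ by the inputs, the values of the nodes, and $\cos y$ and $\sin y$ for the exponents of kind $\mathrm i$. It is closed under the $D_j$. Derivations of $\mathcal K$ are understood to vanish on $\mathbb R$, and we extend them to $\mathcal K(\mathrm i)$.

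**Lemma 5.1.** *The field $\mathcal K$ has transcendence degree $n+m$. For each $q$ there is a unique derivation $\partial_q$ of $\mathcal K$ such that $\partial_qx_j=0$ for all $j$ and, for every exponent $y$,*

$$\partial_q e^{\gamma y}=\gamma e^{\gamma y}\bigl(\partial_qy+q[y]\bigr).\tag{1}$$

*Proof.* We use induction on the trace, starting with the zero derivation of $\mathbb R(x)$. Arithmetic operations and roots give algebraic extensions, to which derivations extend uniquely.

At a transcendental node, put $w=e^{\gamma y}$. One of $y,w$ is algebraic over the previous field, and the new field is algebraic over the previous field with $y,w$ adjoined. So the transcendence degree rises by at most one.

Suppose $[y]$ lies in the span of the previous classes. Then a nonzero integer multiple of $y$ is an integer combination of previous exponents of its kind, plus a constant. Hence both $y$ and $w$ are algebraic over the previous field. The unique extension of $\partial_q$ satisfies (1), because $\partial_qw/(\gamma w)-\partial_qy$ and $q[y]$ are both additive in $y$ and vanish on constants.

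Otherwise, the transcendence degree rises by one, by Lemma 4.1. The value of the new node is then transcendental over the previous field, so we may prescribe its derivative freely. Exactly one choice satisfies (1), namely $\mathrm{op}'(a)(\partial_qa+q[y])$ in the first two rows of the table and $\mathrm{op}'(a)\partial_qa-q[y]$ in the last two. ∎

The *$q$-shifted run* shifts every transcendental node $\nu$ by $t\,q[y_\nu]$. Its values are analytic in $(x,t)$ near $t=0$.

**Lemma 5.2 (Shifts preserve identities).** *A node with unshifted value $v\in\mathcal K$ has Taylor series $\sum_k t^k\partial_q^kv/k!$ in the $q$-shifted run. In particular, nodes that agree on $X$ still agree in that run, and if the trace computes $f$ then $q(\tau)=\partial_qf$.*

*Proof.* The map $\sigma=\sum_kt^k\partial_q^k/k!$ is a ring homomorphism $\mathcal K\to\mathcal K[[t]]$. It fixes $\mathbb R(x)$ and satisfies $\frac{d}{dt}\sigma(g)=\sigma(\partial_qg)$. It therefore respects arithmetic and roots.

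Applying $\sigma$ to (1) and solving the resulting differential equation gives

$$\sigma(e^{\gamma y})=\exp\bigl(\gamma(\sigma(y)+t\,q[y])\bigr).$$

In each row of the table, this is the equation of the shifted node. The claim follows by induction on the trace. ∎

**Theorem 5.3 (Invariance).** *All traces computing $f$ on $X$ have the same invariant $\tau_f$. Moreover, $\tau_{D_jf}=(D_j\otimes1)\,\tau_f$.*

*Proof.* Concatenate two traces for $f$, with invariants $\tau$ and $\tau'$. For every $q$ on the joint span, Lemma 5.2 gives $q(\tau)=\partial_qf=q(\tau')$. So $\tau=\tau'$.

The chain rule gives a trace for $D_jf$ with the same exponents and field. For an exponent $y$ and a derivation $\partial$, put $\theta(\partial)=\partial w/(\gamma w)-\partial y$, where $w=e^{\gamma y}$. Direct calculation gives

$$\theta([D_j,\partial_q])=D_j\,\theta(\partial_q)-\partial_q\,\theta(D_j)=D_j\,q[y]-0=0.$$

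The commutator also annihilates the inputs. By uniqueness in Lemma 5.1, applied to the zero functional, it vanishes. Thus $q(\tau_{D_jf})=\partial_qD_jf=D_j\,q(\tau_f)$. ∎

## 6 Optimal programs

Fix a trace $C$ for $f$, with span $Y$. An *exponent system* is a finite set $Z$ of nonconstant functions whose classes span $Y$. Each must be a rational combination of exponents of $C$ of one kind, plus a real constant, and it inherits that kind. Define

$$\|\tau_f\|_Z(x)=\min\Bigl\{\sum_{z\in Z}|m_z\,z(x)|\ :\ m_z\in\mathbb R,\ \ \sum_{z\in Z}m_z\otimes[z]=\tau_f(x)\Bigr\},$$

where $\tau_f(x)\in\mathbb R\otimes_{\mathbb Q}Y$ is obtained by evaluating the first factor at $x$.

**Theorem 6.1 (Characterization).** *The following inequalities hold on dense open subsets of $X$.*

1. *For every program $P$ for $f$ there is an exponent system $Z$ with $\kappa_f+\|\tau_f\|_Z\le2S_P$.*
2. *If the exponents of $C$ are bounded on $X$, then for every program $P$ for $f$ there is an exponent system $Z$ with $\|\tau_f\|_Z\lesssim S^0_P$.*
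3. *For every exponent system $Z$ there is a program $P$ for $f$, using only partial comparisons, with $S_P\lesssim\kappa_f+\|\tau_f\|_Z$.*

**Corollary 6.2.** *An elementary function $f$ has a first-order stable program if and only if $\|\tau_f\|_Z\lesssim\kappa_f$ on a dense open set, for some exponent system $Z$.*

For example, every function expressible by radicals has a first-order stable program, since its invariant is zero. So does the logarithmic mean $f=(x_1-x_2)/z$ on $x_1>x_2>0$, where $z=\log x_1-\log x_2$. Its invariant is $(f/z)\otimes[z]$, so it suffices to include $z$ in $Z$.

On the other hand, $x^\alpha=\exp(\alpha\log x)$ on $(0,1)$ has invariant

$$x^\alpha\otimes[\alpha\log x]-\alpha x^\alpha\otimes[\log x].$$

This vanishes exactly when $\alpha$ is rational. For irrational $\alpha$, every exponent system gives $\|\tau_f\|_Z\gtrsim x^\alpha|\log x|$ near $0$, so there is no first-order stable program.

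### 6.1 Lower Bounds

*Proof of part (1).* Consider a piece of $P$, and let $y_1,\dots,y_r$ be the exponents along its path. By Theorem 5.3, applied on the piece, the invariant of this path is the restriction of $\tau_f$. Fix $x$ in the piece. Linear programming duality gives

$$\min\Bigl\{\sum_\nu|m_\nu y_\nu(x)|:\sum_\nu m_\nu\otimes[y_\nu]=\tau_f(x)\Bigr\}
=\max\bigl\{q(\tau_f)(x):|q[y_\nu]|\le|y_\nu(x)|\text{ for all }\nu\bigr\}.\tag{2}$$

Take a maximizing $q$. The $q$-shifted run is a rounded run at precision $|t|(1+o(1))$. To see this, round the operand in the first two rows of the table and the result in the last two. No rounding is needed where $y_\nu(x)=0$, since there $q[y_\nu]=0$.

This run follows the same path for small $t$. Strict comparisons persist by continuity. An equality holds throughout the piece, so it persists by Lemma 5.2. The result changes by $t\,q(\tau_f)(x)+o(t)$. Hence $S_P(x)$ is at least the value of (2).

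It remains to replace the $y_\nu$, whose classes need not lie in $Y$, by an exponent system. The vectors $(m_\nu)\in\mathbb R^r$ with $\sum m_\nu\otimes[y_\nu]\in\mathbb R\otimes Y$ form a rational subspace that splits by kind. Its intersection with each closed orthant is a cone generated by finitely many rational vectors $e$, each supported on one kind.

For such an $e$, the function $z_e=\sum e_\nu y_\nu$ has its class in $Y$. It therefore extends to $X$ as a rational combination of exponents of $C$ plus a constant. If $(m_\nu)=\sum_e\beta_ee$, with $\beta_e\ge0$ and all the $e$ in one orthant, then

$$\sum_e\beta_e|z_e(x)|\le\sum_\nu|m_\nu y_\nu(x)|.$$

Let $Z$ consist of the nonconstant $z_e$, from all orthants and all pieces, together with the nonconstant exponents of $C$. Then $\|\tau_f\|_Z\le S_P$. We already know that $\kappa_f\le S_P$. ∎

*Proof of part (2).* At a sine or cosine node, let $c_\nu$ be a multiple of $\pi/2$ nearest to $y_\nu(x)$. At the other transcendental nodes, let $c_\nu=0$. Put

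$$h_\nu=\tfrac12\min(1,|y_\nu(x)-c_\nu|).$$

For $\exp$, $\operatorname{expm1}$, $\sin$, and $\cos$ we have $h_\nu|\mathrm{op}'(a)|\le|\mathrm{op}(a)|$. For the other three operations we have $h_\nu\le|\mathrm{op}(a)|$. So if $|q[y_\nu]|\le h_\nu$ for all $\nu$, the $q$-shifted run can be realized at precision $|t|(1+o(1))$ by rounding transcendental results alone.

Repeat the preceding proof with the weights $h_\nu$ and with $z_e=\sum e_\nu(y_\nu-c_\nu)$. There are only finitely many choices of the $c_\nu$, and we include the $z_e$ for all of them. By hypothesis each $z_e$ is bounded. Therefore $|z_e(x)|\lesssim\sum_\nu|e_\nu|h_\nu$, as required. ∎

### 6.2 Upper Bounds

The program first computes chart coordinates in any way, however inaccurate. It then measures how far they are from satisfying their defining equations, and corrects the result. The chart ensures that these residuals can themselves be evaluated accurately.

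*Proof of part (3).* We may assume $f\ne0$. Extend $C$ to compute each $z\in Z$, together with $\exp z$ or $\sin z$ according to its kind. This leaves $Y$ unchanged. Let $\mathcal K$ be the resulting field, of transcendence degree $d=n+m$. Each element of $\mathcal K$ is computed by a trace on a dense open subset of $X$.

**Cases.** Each $z\in Z$ can be written as $L(W)$, with $W\in\mathcal K$, using one of the following rows.

| kind | range | $W$ | $L$ |
|---|---|---|---|
| $1$ | $\lvert z\rvert\le1$ | $e^z-1$ | $\operatorname{log1p}$ |
| $1$ | $\lvert z\rvert\ge1$ | $e^z$ | $\log$ |
| $\mathrm i$ | $\lvert z-k\pi/2\rvert\le\pi/4$ | $\tan(z-k\pi/2)$ | $k\pi/2+\arctan$ |

Only finitely many integers $k$ are needed, because exponents of kind $\mathrm i$ are bounded. In each range, $|WL'(W)|\lesssim|z|$, and $L$ is evaluated with bounded relative error constant. The function $L'$ is rational, and the following identities hold in $\mathcal K$:

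$$L'(W)D_jW=D_jz,\qquad L'(W)\partial_qW=\partial_qz+q[z].\tag{3}$$

Apply Lemma 4.2 to the set consisting of $f$, the $x_j$, the $z\in Z$, and all the $W$'s.

For each $Z'\subseteq Z$ whose classes form a basis of $Y$, write $\tau_f=\sum_{z\in Z'}m_z\otimes[z]$. Then $m_z=\partial_{q_z}f\in\mathcal K$, where $(q_z)$ is the dual basis. At each $x$, the linear program defining $\|\tau_f\|_Z$ has a basic optimal solution. So the $Z'$ that minimizes $\sum(m_zz)^2$ satisfies $\sum|m_zz|\lesssim\|\tau_f\|_Z$.

The program begins by selecting this $Z'$, a row for each $z\in Z'$, and a chart containing $x$. This takes finitely many comparisons between elements of $\mathcal K$. Comparisons between identical elements are resolved in advance, and the others are tied only on a nowhere dense set. Fix one selection, and put $B=\kappa_f+\sum_{z\in Z'}|m_zz|$.

**Residuals.** The functions

$$Q_b(\xi),\qquad R_j(\xi)=\frac{\tilde x_j(\xi)}{x_j}-1,\qquad R_z(\xi)=\frac{L(\tilde W(\xi))}{\tilde z(\xi)}-1$$

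vanish at $\xi=s(x)$. Put $c_j=x_jD_jf$ and $c_z=m_zz$. At $\xi=s$, the $\xi$-gradient of $\tilde f-\sum c_jR_j-\sum c_zR_z$ is

$$\omega=\nabla\tilde f-\sum_jD_jf\,\nabla\tilde x_j-\sum_{z\in Z'}m_z\bigl(L'(W)\nabla\tilde W-\nabla\tilde z\bigr)\ \in\mathcal K^N.$$

For any derivation $\partial$ we have $\nabla\tilde g(s)\cdot\partial s=\partial g$. By (3), therefore, $\omega\cdot\partial s=0$ for each of the $d$ derivations $D_j$ and $\partial_{q_z}$.

These derivations are linearly independent, as one sees by applying a linear relation to the $x_j$ and then using (3). Since $s$ generates $\mathcal K$, the vectors $\partial s$ span a space of dimension $d$. Its annihilator is spanned by the $N-d$ independent vectors $\nabla Q_b(s)$. Hence

$$\omega=\sum_{b>d}c'_b\,\nabla Q_b(s)\qquad\text{for some }c'_b\in\mathcal K.$$

To bound the $c'_b$, consider the last $N-d$ components of this equation. Those variables occur in $\tilde g$ only through the unit $U_g$, so $|\partial\tilde g/\partial\xi_b|\lesssim|g|$ for $b>d$. The corresponding components of $\omega$ are therefore $\lesssim B$. The matrix $(\partial Q_b/\partial\xi_{b'})_{b,b'>d}$ has bounded inverse on the chart. Thus $|c'_b|\lesssim B$.

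**Evaluation.** In a first stage, compute and store $s$ and all the multipliers $c_j,c_z,c'_b$, using any traces. In a second stage, evaluate and return

$$\tilde f(s)-\sum_jc_jR_j(s)-\sum_{z\in Z'}c_zR_z(s)-\sum_{b>d}c'_bQ_b(s).\tag{4}$$

In exact arithmetic this is $f$. Its derivative with respect to the stored $s$ vanishes, by the choice of multipliers. Its derivative with respect to each stored multiplier vanishes, because the residuals do. So the rounding errors of the first stage contribute nothing to $S_P$.

In the second stage, polynomials are evaluated on a fixed cube, so they have bounded absolute error constants. The numerators and denominators of the $U_g$ are bounded away from zero there. It follows that every $\tilde g(s)$ has bounded relative error constant, and every residual has bounded absolute error constant.

The second stage therefore contributes at most a constant times $|f|+\sum|c_j|+\sum|c_z|+\sum|c'_b|$. Rounding the stored inputs contributes at most $\kappa_f$. Altogether, $S_P\lesssim B$. ∎

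### 6.3 One Variable

Now let $X=(0,a)$ and $f\ne0$, and suppose that the exponents of $C$ are bounded. Every value of $C$ is then a convergent Puiseux series near $0$, that is, a Laurent series in a root of $x$ with finitely many negative terms. Indeed, such series are closed under arithmetic, roots, $\arctan$, and the remaining operations when their exponents are bounded.

Represent the elements of $Y$ of each kind by functions tending to $0$ as $x\to0$, and filter them by order of vanishing. Choose a basis $z_1,\dots,z_m$ adapted to these filtrations. The order of a rational combination of basis elements of one kind is then the least order of an element that occurs in it. We call this a *reduced basis*. Write

$$\tau_f=\sum_lm_l\otimes[z_l],\qquad I_f=|f|+\sum_l|m_lz_l|.$$

**Theorem 6.3 (Optimal error in one variable).** *Under these assumptions:*

1. *Every program $P$ for $f$ satisfies $S_P\gtrsim I_f$ and $S^0_P\gtrsim\sum_l|m_lz_l|$ near $0$.*
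2. *There are $a',u_0>0$ and a program, exact on $(0,a')$, such that every rounded run with $0<x<a'$ and $u\le u_0$ has error $\lesssim u\,I_f(x)$.*

*Proof.* (1) An element of an exponent system has the form $z=c+\sum r_lz_l$. Since the basis is reduced, $|r_lz_l|\lesssim|z|$ near $0$. Expanding any representation of $\tau_f(x)$ in the reduced basis therefore gives $|m_lz_l|\lesssim\|\tau_f\|_Z$. Now apply parts (1) and (2) of Theorem 6.1. Their proofs apply at every point of the piece adjacent to $0$.

(2) Puiseux series satisfy $|xf'|\lesssim|f|$. So part (3) of Theorem 6.1, applied to the reduced basis, yields a trace $T$ for $f$ near $0$ with $S_T\lesssim I_f$. Its exponents are bounded.

Denominators, radicands, and arguments of logarithms in $T$ are nonzero Puiseux series. Hence, for some $M_0$ and all small $x$, each operation is holomorphic and bounded by $x^{-M_0}$ within distance $x^{M_0}$ of its exact operands. Cauchy's estimates and induction along $T$ then give an integer $M$ such that the result is holomorphic and bounded by $x^{-M}$ for complex perturbations $|\delta|\le x^M$. Increase $M$ so that also $|f|\ge x^M$.

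For $u\le x^{4M}$, the terms beyond first order total at most $2u^2x^{-3M}\le2u|f|$. In that range, $T$ has error $\lesssim uI_f$.

Guard each partial operation of $T$ by a comparison, and let $T$ return $0$ if a guard fails. For division, roots, and $\log$, test that the relevant operand is nonzero or positive. For $\operatorname{log1p}$, $\sin$, and $\cos$, test membership in a compact subinterval of the domain whose interior contains the limit of the exact operand. For this purpose we may enlarge the intervals of $\sin$ and $\cos$. All rounded runs with small $u$ are now defined, and the guards pass when $u\le x^{4M}$.

Truncate the series of $f$ to a finite sum $g$ with $|f-g|\le x^{4M}|g|$, and put $g_\pm=g\cdot(1\pm x^{4M})$. Each $g_\pm$ is a power of a root of $x$ times a polynomial in that root with nonzero constant term. So each is evaluated with relative error $\lesssim u$, uniformly for small $x$ and $u$.

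The program returns the median of $g_-$, $T$, and $g_+$. In exact arithmetic this is $f$. If $u\le x^{4M}$, all three numbers are computed with error $\lesssim uI_f$, and hence so is their median. If $u>x^{4M}$, the median lies between the computed values of $g_-$ and $g_+$, both of which are within $O(u|f|)$ of $f$. ∎

In this setting, then, a program with relative error $O(u)$, uniformly in small $x$ and $u$, exists exactly when $|m_lz_l|\lesssim|f|$ for all $l$.

## 7 Differentiation

Keep the assumptions of Section 6.3, and suppose that $f$ extends analytically across $0$. The $m_l$ need not do so. Let $\alpha_l$ be the least exponent in the Puiseux series of $m_l$ that is not a nonnegative integer, or $\infty$ if there is none. Define the *stability order*

$$\rho=\min_l\,(\alpha_l+\operatorname{ord}z_l)\ \in\ \mathbb Q\cup\{\infty\},$$

with $\rho=\infty$ if $m=0$.

**Theorem 7.1 (Optimal error of derivatives).** *Let $k\ge0$. If $k\le\rho$, then $f^{(k)}$ has a program near $0$ with absolute error $O(u)$, uniformly in small $x$ and $u$. If $k>\rho$, it has a program with error $O(u\,x^{\rho-k})$ in the same sense, and every program $P$ for it has $S^0_P\gtrsim x^{\rho-k}$ near $0$.*

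*Proof.* By Theorem 5.3,

$$I_{f^{(k)}}=|f^{(k)}|+\sum_l|m_l^{(k)}z_l|.$$

The first term is bounded. If $k>\alpha_l$, then $|m_l^{(k)}|\asymp x^{\alpha_l-k}$; otherwise $m_l^{(k)}$ is bounded. So the sum is bounded when $k\le\rho$, and has order $x^{\rho-k}$ when $k>\rho$. Apply Theorem 6.3; the case $f^{(k)}=0$ is trivial. ∎

In each of the following examples the reduced basis has one element.

| $f$ | $z_1$ | $m_1$ | $\rho$ |
|---|---|---|---|
| $(e^x-1)/x$ | $x$ | $e^x/x$ | $0$ |
| $\sin x/x$ | $x$ | $\cos x/x$ | $0$ |
| $\log(1+x)/x$ | $\log(1+x)$ | $-1/x$ | $0$ |
| $(1-\cos x)/x^2$ | $x$ | $\sin x/x^2$ | $0$ |
| $(e^x-1-x)/x^2$ | $x$ | $e^x/x^2$ | $-1$ |
| $(x-\sin x)/x^3$ | $x$ | $-\cos x/x^3$ | $-2$ |
| $(1-\cos x)/x$ | $x$ | $\sin x/x$ | $\infty$ |

The first four functions have stable programs near $0$, and their derivatives have none. So no exact method of differentiation that produces programs in our sense can preserve stability. The loss persists even when all arithmetic and all roots are exact.

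If $f$ has a trace defined at $0$ itself, then its adjoints are analytic there, and $\rho=\infty$ by invariance. Thus finite stability order occurs only at points where every Abadi–Plotkin term for $f$ over this library is undefined.

A natural remedy is to make the troublesome functions primitive, as was done for expm1. Call a unary operation *bounded elementary* if its domain is a bounded open interval that finitely many points divide into subintervals, on each of which it has a trace with bounded exponents. The functions in the table and their derivatives are examples on $(-1/2,1/2)$. New operations are rounded like the old ones.

**Theorem 7.2 (No finite extension suffices).** *Extend the library by finitely many bounded elementary operations. There is a number $\lambda$ such that, for all $k$, every program $P$ for $\varphi^{(k)}$ over the extended library has $S_P\gtrsim x^{\lambda-k-1}$ near $0$. Hence the functions with first-order stable programs are not closed under differentiation.*

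*Proof.* Consider a nonzero one-sided germ of a new operation $g$ at a point of the closure of its domain. Let $(z_l)$ be its reduced basis and $(m_l)$ the corresponding coefficients. There is a $\lambda\ge1$, the same for all these germs, such that

$$|m_l|\lesssim|g|\,|z_l|^{-\lambda}.\tag{5}$$

Indeed, for all but finitely many germs, $g$ has a nonzero limit and the $m_l$ are bounded. For the remaining germs, compare the orders of the Puiseux series.

By o-minimality, $P$ follows one path near $0$, and each operand of a new operation is constant or tends monotonically to a limit. Replace each new operation by a constant or by the appropriate trace. We obtain a trace for $\varphi^{(k)}$ over the original library.

On the span of its exponents and of $x$, taken with kind $1$, choose $q$ such that $q[x]=1$ and $q[y]=0$ whenever $y=c+o(x)$ for a constant $c$. By o-minimality, every ratio $y/x$ in question has a finite or infinite limit. Therefore $q[y]\ne0$ implies $|y|\gtrsim x$.

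By Lemma 5.2, the $q$-shifted run follows the same path for small $t$. We claim that it is a rounded run of $P$. At an original transcendental operation, the shift requires relative error $\lesssim|t|/x$. At a new operation $g$ with operand $a$, the shifts inside its trace multiply the result by

$$1+t\sum_l\frac{m_l(a)}{g(a)}\,q[z_l(a)]+o(t).$$

By (5), this requires relative error $\lesssim|t|x^{-\lambda}$ as $t\to0$. Calls with a constant operand or an identically zero result are unaffected.

By Theorem 5.3, the result changes by $t\,(e^x/x)^{(k)}+o(t)$. Since $|(e^x/x)^{(k)}|\asymp x^{-k-1}$, the bound follows.

Finally, $\kappa_{\varphi^{(k)}}$ is bounded near $0$. So $\varphi^{(k)}$ has no first-order stable program for large $k$, whereas $\varphi$ has one. ∎

## 8 Discussion

Our lower bounds concern what exact programs can guarantee when rounding errors are arbitrary within their bounds. They leave room for approximations designed for one precision, and they explain why such approximations are needed. They do not cover loops that follow infinitely many paths as the input approaches a singularity. Such loops can generate infinitely many constants, and Ax's theorem says nothing about relations among constants.

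In several variables our upper bound is only first-order: how small $u$ must be can depend on the input. Theorem 6.3 removes this dependence in one variable for bounded exponents. We do not know how far that result extends.

We have also given no bound on the size of the optimal programs or on the implied constants. The lower bound is easier to use. In examples like those of Section 7, one reverse sweep and a series expansion show whether a rewriting tool can succeed and, if it cannot, how much accuracy is within reach. A general decision procedure would also have to find rational relations among elementary constants.
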